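# The price of a fixed tempering schedule for log-concave targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chopin, Crucinio and Korba identified tempering with entropic mirror descent and argued that its step sizes should be chosen adaptively. We determine how many steps adaptation can save for log-concave targets, when consecutive iterates must be within symmetrized Kullback–Leibler divergence $\beta$. Suppose that the initial potential has condition number at most $\kappa$ and that the endpoints are within symmetrized divergence $D$. Adaptive schedules need $\lceil\sqrt{D/\beta}\rceil$ steps in the worst case. We prove that, in every dimension, the shortest single schedule valid for all such pairs has $(\varpi+o(1))\sqrt{2\kappa D/\beta}$ steps as $D/\kappa\to\infty$, where $\varpi=2.622\ldots$ is the lemniscate constant. From a Gaussian start, adaptation thus improves the worst case by an asymptotic factor of $3.708\ldots$. The lower bound comes from Laplace targets, and the upper bound from a sharp dimension-free inequality for the Fisher information. Fixed schedules need order $D$ steps if $\kappa\ge D$, or if convexity of the target potential is relaxed by any fixed amount.

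## 1 Introduction

Sequential Monte Carlo (SMC; Del Moral et al., 2006) and annealed importance sampling (Neal, 2001) reach a target $\pi$ from a simple distribution $\mu_0$ through the tempered distributions $\mu_\lambda\propto\mu_0^{1-\lambda}\pi^\lambda$. Consecutive distributions must be close for reweighting to work, and they are visited one after another. The number of temperatures is therefore a basic measure of cost.

Chopin et al. (2024) showed that these distributions are the iterates of entropic mirror descent on the Kullback–Leibler (KL) divergence. They used this to justify the usual adaptive rule (Jasra et al., 2011), which keeps the divergence between consecutive iterates constant. The rule approximately follows the equation $\dot\lambda=c\,\mathrm I(\lambda)^{-1/2}$, where $\mathrm I$ is the Fisher information. Their Gaussian examples produce linear, exponential and S-shaped schedules, from which they conclude that adaptation is essential.

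This leaves a quantitative question: how much longer must a schedule be if it is fixed before the target is seen? For general discrete Gibbs distributions the loss is roughly quadratic (Štefankovič et al., 2009), because a phase transition can occur at any temperature. Log-concavity of both endpoints does not remove this loss, as we shall see. What removes it is a log-concave target together with a well-conditioned *initial* distribution.

In this paper we find the asymptotically exact length of the best fixed schedule in that setting. Its shape solves
$$\dot\lambda=c\sqrt{\lambda(1-\lambda)(2-\lambda)},\tag{1}$$
whatever the dimension and the condition number. The target need not be smooth or strongly log-concave. For Gaussian starts we also compute the loss on targets that adaptation handles unusually quickly, and we describe all limiting profiles of the path. For the same starts, log-concavity improves the convergence bound of Chopin et al. by exactly a factor of two. All results concern the exact tempered distributions, without particle or mixing error.

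Section 2 defines the two kinds of schedule. Section 3 states the main results, and Section 4 adapts them to the criteria used in SMC. Section 5 compares them with earlier work. The proofs are in the appendices.

## 2 Tempering schedules

**Notations.** Write $\mu_0\propto e^{-U}$ and $\pi\propto e^{-V}$, with $U,V:\mathbb R^d\to\mathbb R$. Let $\mathrm J(\nu,\mu)=\mathrm{KL}(\nu|\mu)+\mathrm{KL}(\mu|\nu)$. Every pair $(\mu_0,\pi)$ is assumed to satisfy $\mathrm J(\mu_0,\pi)<\infty$. We set
$$\tau(\lambda)=\frac{\lambda}{1-\lambda},\qquad P(\lambda)=\lambda(1-\lambda)(2-\lambda),\qquad Q(\lambda)=\frac{2\lambda(1-\lambda)}{1+\sqrt{1-\lambda}}.$$
The substitution $1-\lambda=y^2$ gives $\int_0^1P^{-1/2}=2\int_0^1(1-y^4)^{-1/2}dy=\varpi$.

### 2.1 Background on the tempering path

Let $s=\log(\pi/\mu_0)$ and $\psi(\lambda)=\log\int\mu_0e^{\lambda s}$. Then $\psi'(\lambda)=\mathbb E_{\mu_\lambda}s$ on $[0,1]$, and $\psi''(\lambda)=\mathrm I(\lambda):=\mathrm{Var}_{\mu_\lambda}(s)$ on $(0,1)$. This yields the standard identities
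$$\mathrm J(\mu_a,\mu_b)=(b-a)\int_a^b\mathrm I(u)\,du,\tag{2}$$
$$K(\lambda):=\mathrm{KL}(\mu_\lambda|\mu_0)=\int_0^\lambda u\,\mathrm I(u)\,du,\qquad \mathrm{KL}(\mu_\lambda|\pi)=\int_\lambda^1(1-u)\,\mathrm I(u)\,du.\tag{3}$$
The length of the path is $L=\int_0^1\sqrt{\mathrm I}$. A schedule $0=\lambda_0<\dots<\lambda_T=1$ corresponds to mirror descent with step sizes $\gamma_n=(\lambda_n-\lambda_{n-1})/(1-\lambda_{n-1})$.

### 2.2 Adaptive and fixed schedules

A tolerance $\beta>0$ is fixed throughout.

**Definition 1.** A schedule is *admissible* for $(\mu_0,\pi)$ if $\mathrm J(\mu_{\lambda_{n-1}},\mu_{\lambda_n})\le\beta$ for all $n$. Let $T(\mu_0,\pi)$ be the least length of an admissible schedule. For a class $\mathcal C$ of pairs, $T_{\rm ad}(\mathcal C)$ is the supremum of $T(\mu_0,\pi)$ over $\mathcal C$. The least length of one schedule admissible for every pair in $\mathcal C$ is $T_{\rm fix}(\mathcal C)$.

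The divergence (2) increases when $[a,b]$ is enlarged. Hence the adaptive rule that always takes the longest permitted step attains $T(\mu_0,\pi)$.

**Definition 2.** The distribution $\mu_0$ has *condition number at most* $\kappa\ge1$ if, after an invertible linear change of variables, $U-|x|^2/2$ and $\kappa|x|^2/2-U$ are convex. The class $\mathcal C(\kappa,D)$ consists of the pairs with such a $\mu_0$, with $V$ convex, and with $\mathrm J(\mu_0,\pi)\le D$.

The case $\kappa=1$ consists of all nondegenerate Gaussian starts. The dimension is unrestricted. Fixing it would change none of our results, because the examples are one-dimensional and can be padded with identical Gaussian coordinates.

The adaptive side follows from the classical comparison between length and divergence (see Crooks, 2007).

**Proposition 1.** *If $\pi\ne\mu_0$, then $L/\sqrt\beta\le T(\mu_0,\pi)\le\lceil\sqrt{\mathrm J(\mu_0,\pi)/\beta}\,\rceil$. In particular, $T_{\rm ad}(\mathcal C(\kappa,D))=\lceil\sqrt{D/\beta}\,\rceil$ for $D>0$.*

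*Proof.* By (2) and Cauchy–Schwarz, an admissible step has $\int\sqrt{\mathrm I}\le\sqrt\beta$. All greedy steps but the last have divergence exactly $\beta$, so a second use of Cauchy–Schwarz gives
$$(T-1)\sqrt\beta<\sum_n\sqrt{\mathrm J(\mu_{\lambda_{n-1}},\mu_{\lambda_n})}\le\sqrt{\mathrm J(\mu_0,\pi)}.$$
For $\mathcal N(0,1)$ and $\mathcal N(\sqrt D,1)$ we have $L^2=\mathrm J=D$. ∎

## 3 The price of a fixed schedule

**Theorem 2.** *As $D/\kappa\to\infty$, with $\kappa\ge1$ allowed to vary,*
$$T_{\rm fix}(\mathcal C(\kappa,D))=(1+o(1))\,\varpi\sqrt{\frac{2\kappa D}{\beta}}.\tag{4}$$
*For all $\kappa,D\ge1$, this quantity is of order $\min\{D,\sqrt{\kappa D}\}$, with constants depending only on $\beta$.*

The ratio $T_{\rm fix}/T_{\rm ad}$ is thus asymptotic to $\varpi\sqrt{2\kappa}$. The upper bound in (4) is attained by sampling the solution of (1) at equal time intervals, with a negligible number of modified steps near each end. That solution is $\lambda(t)=1-\mathrm{sl}^2(\varpi(1-t)/2)$ for $t\in[0,1]$, where $\mathrm{sl}$ is the lemniscate sine.

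The proof, in Appendix C, rests on finding the largest possible Fisher information at each temperature.

### 3.1 The largest possible Fisher information

**Proposition 3.** *Let $V$ be convex and let $\mu_0$ have condition number at most $\kappa$. For every $\lambda\in(0,1)$,*
$$\lambda^2(1-\lambda)\,\mathrm I(\lambda)\le2\kappa\,K(\lambda),\tag{5}$$
$$P(\lambda)\,\mathrm I(\lambda)\le2\kappa\int_0^\lambda\mathrm I\le2\kappa\,\mathrm J(\mu_0,\pi).\tag{6}$$
*If $\mu_0$ is Gaussian, then $K/\tau^2$ is nonincreasing and*
$$Q(\lambda)\sqrt{\mathrm I(\lambda)}\le L.\tag{7}$$

See Appendix A for the proof. These inequalities bound $\mathrm I$ at a point by its own integral, which limits how tall a peak it can have.

We now construct pairs that have the tallest peak at a prescribed temperature $\lambda_*$. For a slope $\alpha>0$, put $\tau_*=\tau(\lambda_*)$ and
$$W=(\alpha\sqrt\kappa)^{1/2},\qquad x_1=\tau_*\alpha-W/\kappa,\qquad r=x_1+2W.$$
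Define potentials on $\mathbb R$ by
$$U(x)=\frac{x^2}{2}-\Big(1-\frac1\kappa\Big)\frac{(x-x_1)_+^2}{2},\qquad V(x)=\alpha|x-r|.\tag{8}$$
Here $U''\in[1/\kappa,1]$ and $\pi$ is a Laplace distribution. As $\lambda$ grows, $\mu_\lambda$ moves to the right. At $\lambda_*$ it lies where $U$ is least curved, so it moves quickly, and soon afterwards it stops at $r$.

**Proposition 4.** *Fix $\eta\in(0,1/2)$ and $t_0>0$, and let $S=\alpha\sqrt\kappa\,(1-\lambda_*)^{-3/2}$. As $\alpha^2/\kappa\to\infty$, the pair (8) satisfies the following, uniformly in $\lambda_*\in[\eta,1-\eta]$.*

1. *$\mathrm I(\lambda)=(1+o(1))S^2$ uniformly for $|\lambda-\lambda_*|\le t_0/S$.*
2. *$\mathrm J(\mu_0,\pi)\le(1+o(1))P(\lambda_*)S^2/(2\kappa)$.*
3. *If $\kappa=1$, then $\sqrt\beta\,T(\mu_0,\pi)\le(1+o(1))Q(\lambda_*)S$.*

The proof is in Appendix B. It follows that (6) is sharp for every $\lambda$ and $\kappa$, and that (7) is sharp for every $\lambda$.

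### 3.2 Targets on which adaptation is fast

Theorem 2 compares two worst cases, but an individual pair may need far fewer than $\sqrt{\mathrm J/\beta}$ steps. To measure the loss on such pairs, let $\mathcal G(n,\rho)$ consist of the pairs with $\mu_0$ Gaussian, $V$ convex, and
$$T(\mu_0,\pi)\le n,\qquad\mathrm J(\mu_0,\pi)\le\rho\beta n^2.$$

**Theorem 5.** *For each fixed $\rho\ge1$,*
$$\lim_{n\to\infty}\frac{T_{\rm fix}(\mathcal G(n,\rho))}{n}=G(\rho):=\int_0^1\min\Big\{\frac1{Q(\lambda)},\sqrt{\frac{2\rho}{P(\lambda)}}\Big\}\,d\lambda.$$
*Moreover, $G(1)=\sqrt2\,\varpi$, and $G(\rho)=\frac32\log\rho+O(1)$ as $\rho\to\infty$.*

Theorem 2 alone would give a loss of order $\sqrt\rho$, whereas the true loss is logarithmic. For instance, the pair $\mathcal N(0,\mathrm{Id})$, $\mathcal N(0,\sigma^2\mathrm{Id})$ considered by Chopin et al. has $\mathrm J=2d\sinh^2(\log\sigma)$ and $L^2=2d\log^2\sigma$. One may then take $n=T(\mu_0,\pi)$ and $\rho=\mathrm J/L^2$, which does not depend on $d$.

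### 3.3 Examples of tempering sequences

The first example shows that convexity cannot be relaxed, even with a Gaussian start.

**Proposition 6.** *Let $\epsilon\in(0,1]$, and let $\mathcal C$ consist of the one-dimensional pairs with $\mu_0=\mathcal N(0,1)$, $V+\epsilon x^2/2$ convex, and $\mathrm J(\mu_0,\pi)\le D$. Then $T_{\rm fix}(\mathcal C)\ge c_\beta\,\epsilon D$ for all $D\ge D_0(\epsilon,\beta)$, where $c_\beta>0$.*

The adaptive rule still needs at most $\lceil\sqrt{D/\beta}\rceil$ steps on this class.

The next result shows that, for distant log-concave targets and Gaussian starts, the profile $K$ obeys no constraint beyond monotonicity and (5).

**Proposition 7.** *For $k:(0,1)\to[0,\infty)$, the following are equivalent.*

1. *There are pairs with Gaussian start and log-concave target, and numbers $N_j\to\infty$, whose profiles satisfy $K_j/N_j\to k$ pointwise.*
2. *The function $k$ is nondecreasing and $k/\tau^2$ is nonincreasing.*

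*The pairs can be taken one-dimensional.*

Finally, the constant derived in Appendix A.2 of Chopin et al. (2024) telescopes. Their convergence bound then reads $\mathrm{KL}(\mu_\lambda|\pi)\le\frac{1-\lambda}{\lambda}\mathrm{KL}(\pi|\mu_0)$, with no assumption on the target. Log-concavity improves it only slightly.

**Proposition 8.** *If $\mu_0$ is Gaussian and $V$ is convex, then*
$$\mathrm{KL}(\mu_\lambda|\pi)\le\frac{1-\lambda}{2\lambda}\,\mathrm{KL}(\pi|\mu_0).$$
*For each $\lambda\in(0,1)$ the constant is optimal.*

These three propositions are proved in Appendix D.

## 4 Algorithmic consequences

We first give an elementary schedule with a non-asymptotic guarantee.

**Proposition 9.** *If $T\ge5\sqrt{\kappa D/\beta}$, the schedule $\lambda_n=\sin^2(n\delta)$, with $\delta=T^{-1}\arcsin1$, is admissible for all of $\mathcal C(\kappa,D)$.*

Only the number of steps requires bounds on $\kappa$ and $D$. In particular, $O(\sqrt d)$ fixed steps suffice for log-concave targets whenever $\kappa=O(1)$ and $\mathrm J(\mu_0,\pi)=O(d)$. No independence between coordinates is needed.

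Chopin et al. measure a step by the KL or $\chi^2$ divergence. Their Proposition 2 compares such criteria infinitesimally, for one pair at a time. The next statement holds over the whole class.

**Proposition 10.** *Formula (4) remains true if admissibility is defined by either of the following.*

1. *$2\,\mathrm{KL}(\mu_{\lambda_{n-1}}|\mu_{\lambda_n})\le\beta$ for all $n$.*
2. *$\log(1+\chi^2(\mu_{\lambda_n}|\mu_{\lambda_{n-1}}))\le\beta$ for $n<T$, and $\mathrm J(\mu_{\lambda_{T-1}},\pi)\le\beta$.*

*In both cases $T_{\rm fix}/T_{\rm ad}\le(1+o(1))\varpi\sqrt{2\kappa}$.*

With $\beta=\log2$, the second criterion is the large-sample form of the rule that the effective sample size be at least half the number of particles. Its last step has to be treated separately, because $\chi^2(\pi|\mu_\lambda)=\infty$ for all $\lambda<1$ when $\mu_0$ is Gaussian and $\pi$ is Laplace. Appendix E contains the proofs.

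## 5 Related work

**Adaptive and non-adaptive annealing.** Štefankovič et al. (2009) established the nearly quadratic separation for discrete partition functions. Our lower bounds follow the same general plan, which is to choose an instance that changes rapidly within a long step. Guo et al. (2026) show that non-adaptive algorithms can nevertheless be optimal in total sample size. Their schedule has length linear, up to a logarithm, in the log partition ratio. We count temperatures instead, and Theorem 2 describes the passage from a constant loss to a quadratic one as $\kappa$ grows.

**Explicit schedules for log-concave targets.** Le Fay et al. (2026, Theorem 5.2) construct schedules of order $\sqrt d$ under convexity and smoothness assumptions, with constants that depend on the target's conditioning. Gaussian cooling (Cousins and Vempala, 2018; Kook and Vempala, 2026) uses dimension-dependent fixed schedules along a different path. Our bounds involve the target only through its divergence from $\mu_0$, and they have matching leading constants. The $O(d)$ steps of Beskos et al. (2014) control weights accumulated along the path, which is a different requirement from bounding each step.

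**Variance of the log-density.** The log-density of a log-concave vector has variance at most $d$ (see Fradelizi et al., 2016). The closest result to Proposition 3 is the Gaussian convexity theorem of Chen (2023). In our notation it gives $\lambda^2\mathrm I\le2K$ when $\mu_0$ is Gaussian and $s$ is *concave*. Fernández-Unzueta et al. (2025) compare Rényi divergences in that setting. Proposition 3 allows non-Gaussian starts and targets wider than the start, and (6) uses both directions of the divergence. Its proof combines the transport computation of Talagrand (1996) and Cordero-Erausquin (2002) with the $L^2$ method used by Cordero-Erausquin et al. (2004).

## 6 Conclusions

For log-concave targets, the worst-case value of adaptive tempering is governed by the conditioning of the initial distribution. From a Gaussian start, adaptation asymptotically saves a factor $\sqrt2\,\varpi$ at a given divergence. The factor grows like $\frac32\log\rho$ on the classes of Theorem 5. When $\kappa\ge D$, or when the target may be slightly non-log-concave, the saving becomes quadratic. We have not studied how the cost of estimating adaptive steps from particles affects this comparison.

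## A Proof of Proposition 3

Write $B_U(y|x)=U(y)-U(x)-\nabla U(x)\cdot(y-x)$. We use three known facts.

- **Contraction.** Let $e^{-U},e^{-\Psi}$ be smooth positive probability densities with $\nabla^2U\preceq\kappa\,\mathrm{Id}$ and $\nabla^2\Psi\succeq m\,\mathrm{Id}$, where $m>0$. The Brenier map from the first to the second is $\sqrt{\kappa/m}$-Lipschitz (Caffarelli, 2000; see Chewi and Pooladian, 2023, for this form).
- **Density.** For a smooth positive probability density $\nu=e^{-\Psi}$, let $\mathcal L=\Delta-\nabla\Psi\cdot\nabla$. Then $\{\mathcal L\varphi:\varphi\in C_c^\infty\}$ is dense in the mean-zero subspace of $L^2(\nu)$ (Cordero-Erausquin et al., 2004).
- **Co-coercivity.** If $U$ is convex with $\kappa$-Lipschitz gradient, then $B_U(y|x)\ge|\nabla U(y)-\nabla U(x)|^2/(2\kappa)$ (Nesterov, 2004, Theorem 2.1.5).

### A.1 Smooth potentials

Assume first that $U,V$ are smooth, that $\mathrm{Id}\preceq\nabla^2U\preceq\kappa\,\mathrm{Id}$, and that $\nabla^2V$ is bounded. Fix $\lambda$ and normalize so that $\mu_0=e^{-U}$ and $\mu_\lambda=e^{-\Psi}$. Then $\Psi-(1-\lambda)U$ is convex.

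Let $F$ be the Brenier map from $\mu_0$ to $\mu_\lambda$. By contraction in both directions, $F$ is bi-Lipschitz. Almost everywhere, $\nabla F$ is symmetric with eigenvalues
$$0<t_i\le\bar t:=\sqrt{\kappa/(1-\lambda)}.$$
Note that $\bar t\ge1$. Let $X\sim\mu_0$ and $Y=F(X)$, and set
$$E_1=\mathbb E|\nabla U(Y)-\nabla U(X)|^2,\qquad E_2=\mathbb E\sum_i(t_i-1)^2.$$

**Upper bound on the variance.** Let $f=U-\Psi$, which equals $\lambda s$ up to a constant. For $\varphi\in C_c^\infty$, integration by parts under $\mu_\lambda$ gives
$$-\mathbb E[f(Y)\mathcal L\varphi(Y)]=\mathbb E[\nabla U(Y)\cdot\nabla\varphi(Y)-\Delta\varphi(Y)].$$
Integration by parts under $\mu_0$, applied to the compactly supported Lipschitz field $\nabla\varphi\circ F$, gives
$$0=\mathbb E\big[\nabla U(X)\cdot\nabla\varphi(Y)-\mathrm{tr}(\nabla^2\varphi(Y)\nabla F(X))\big].$$
Subtracting,
$$-\mathbb E[f(Y)\mathcal L\varphi(Y)]=\mathbb E\Big[(\nabla U(Y)-\nabla U(X))\cdot\nabla\varphi(Y)+\mathrm{tr}\big(\nabla^2\varphi(Y)(\nabla F(X)-\mathrm{Id})\big)\Big].$$
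Bochner's identity gives
$$\mathbb E_{\mu_\lambda}(\mathcal L\varphi)^2=\mathbb E_{\mu_\lambda}\big[\|\nabla^2\varphi\|_{\rm HS}^2+\nabla\varphi\cdot\nabla^2\Psi\,\nabla\varphi\big]\ge\mathbb E_{\mu_\lambda}\big[\|\nabla^2\varphi\|_{\rm HS}^2+(1-\lambda)|\nabla\varphi|^2\big].$$
By Cauchy–Schwarz, $(\mathbb E_{\mu_\lambda}[f\mathcal L\varphi])^2\le(E_1/(1-\lambda)+E_2)\,\mathbb E_{\mu_\lambda}(\mathcal L\varphi)^2$. Density now yields
$$\lambda^2\mathrm I(\lambda)=\mathrm{Var}_{\mu_\lambda}(f)\le\frac{E_1}{1-\lambda}+E_2.\tag{9}$$

**Lower bounds on the divergences.** Change of variables gives $\Psi(Y)=U(X)+\sum_i\log t_i$. Integration by parts gives
$$\mathbb E[\nabla U(X)\cdot(Y-X)]=\mathbb E\sum_i(t_i-1),\qquad\mathbb E[\nabla\Psi(Y)\cdot(X-Y)]=\mathbb E\sum_i(t_i^{-1}-1).$$
Consequently,
$$\mathrm{KL}(\mu_\lambda|\mu_0)=\mathbb EB_U(Y|X)+\mathbb E\sum_i(t_i-1-\log t_i),$$
$$\mathrm{KL}(\mu_0|\mu_\lambda)=\mathbb EB_\Psi(X|Y)+\mathbb E\sum_i(t_i^{-1}-1+\log t_i).$$
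For $0<t\le\bar t$ we have $t-1-\log t\ge(t-1)^2/(2\bar t)$ and $t+t^{-1}-2\ge(t-1)^2/\bar t$. Using co-coercivity and $B_\Psi\ge(1-\lambda)B_U$, we obtain
$$K(\lambda)\ge\frac{E_1}{2\kappa}+\frac{E_2}{2\bar t},\qquad\mathrm J(\mu_0,\mu_\lambda)\ge\frac{(2-\lambda)E_1}{2\kappa}+\frac{E_2}{\bar t}.\tag{10}$$

Since $\bar t\le\bar t^{\,2}=\kappa/(1-\lambda)$, comparing coefficients in (9) and (10) gives
$$\lambda^2\mathrm I(\lambda)\le\frac{2\kappa}{1-\lambda}K(\lambda),\qquad\lambda^2\mathrm I(\lambda)\le\frac{2\kappa}{(1-\lambda)(2-\lambda)}\,\mathrm J(\mu_0,\mu_\lambda).\tag{11}$$
By (2), these are (5) and (6).

### A.2 General potentials

A convex $V$ with $e^{-V}$ integrable is bounded below, so assume $V\ge0$. Its Moreau envelopes $\inf_y\{V(y)+j|x-y|^2/2\}$ are convex, have $j$-Lipschitz gradients, and increase to $V$. Convolve $U$ and the $j$-th envelope with a smooth symmetric probability kernel supported in the ball of radius $1/j$.

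The resulting $U_j,V_j$ satisfy the assumptions of A.1. Moreover, $U_j\to U$ uniformly, $V_j\to V$ pointwise, and $0\le V_j\le V+1$. The functions $V_j^ke^{-\lambda V_j}$, for $k=0,1,2$, are uniformly bounded, and $V\in L^1(\mu_0)$ because $\mathrm J(\mu_0,\pi)<\infty$. Dominated convergence therefore applies to every term of (11).

### A.3 Gaussian starts

Assume $\pi\ne\mu_0$ and let $R=\sqrt{2K}$, so that $R(0)=0$ and $RR'=\lambda\mathrm I$. Inequality (5) reads $\lambda\sqrt{(1-\lambda)\mathrm I}\le R$, and so
$$\frac{R'}R\le\frac1{\lambda(1-\lambda)}=\frac{\tau'}\tau,\qquad\sqrt{1-\lambda}\,R'\le\sqrt{\mathrm I}.$$
The first bound says that $R/\tau$ is nonincreasing. Put $q=\sqrt{1-\lambda}$. Integrating the second bound by parts and using $R(u)\ge R(\lambda)\tau(u)/\tau(\lambda)$ for $u\le\lambda$,
$$L\ge qR(\lambda)+\int_0^\lambda\frac{R(u)\,du}{2\sqrt{1-u}}\ge R(\lambda)\Big(q+\frac{(1-q)^2}{q\,\tau(\lambda)}\Big)=\frac{2q}{1+q}R(\lambda).$$
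Substituting $R(\lambda)\ge\lambda q\sqrt{\mathrm I(\lambda)}$ gives (7). ∎

## B Proof of Proposition 4

In the stated limit, $W/\sqrt\kappa\to\infty$ and $W/\alpha\to0$. Both $x_1$ and $r$ are therefore $(1+o(1))\tau_*\alpha$.

**Part 1.** Let $m=x_1+W$ and $\sigma=\sqrt{\kappa/(1-\lambda_*)}$. Then $U'(m)=\tau_*\alpha$ and $S=\sigma\alpha(1+\tau_*)$. The potential $\Psi=(1-\lambda_*)U+\lambda_*V$ is $\sigma^{-2}$-strongly convex, with $\Psi'(m)=0$. Define
$$\Phi(z)=\Psi(m+\sigma z)-\Psi(m),\qquad g(z)=\frac{s(m+\sigma z)-s(m)}S.$$
On the interval $|z|\le W/\sigma$, which grows to $\mathbb R$, we have $\Phi(z)=z^2/2$ and $g(z)=z+\sigma^2z^2/(2\kappa S)$. On the whole line, $|s'(x)|\le(1+\tau_*)\alpha+|x-m|$ almost everywhere, so
$$\Phi(z)\ge\frac{z^2}2,\qquad|g(z)|\le|z|+\frac{\sigma^2}{2S}z^2,\qquad\frac{\sigma^2}S\le\frac\sigma\alpha\to0.$$

Under $\mu_{\lambda_*+t/S}$, the variable $z$ has density proportional to $e^{-\Phi+tg}$. Take any sequence of parameters along which $t\in[-t_0,t_0]$ converges. By dominated convergence, the variance of $g$ tends to that of a shifted standard Gaussian, which is $1$. Every sequence has such a subsequence, so the convergence is uniform.

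**Part 2.** Once $x_1\ge1$, we have $(|x|-1/2)_+\le U\le x^2/2$, and hence $\mathbb E_{\mu_0}|x|=O(1)$. Since $U,V\ge0$,
$$\mathrm J(\mu_0,\pi)=\mathbb E_\pi(U-V)-\mathbb E_{\mu_0}(U-V)\le\frac{r^2}2+\alpha^{-2}+\alpha(r+O(1)).$$
The right side is $(1+o(1))\alpha^2\tau_*(\tau_*+2)/2$. The claim follows from $S^2=\kappa\alpha^2(1+\tau_*)^3$ and $P(\lambda_*)=\tau_*(\tau_*+2)/(1+\tau_*)^3$.

**Part 3.** Let $\kappa=1$. For $\lambda\le\lambda_*$, the distribution $\mu_\lambda$ is $\eta$-strongly log-concave with mode $\tau(\lambda)\alpha$. Its second moment about the mode is thus at most $1/\eta$. Uniformly on this range,
$$\alpha^{-2}\,\mathbb E_{\mu_\lambda}(U-V)=e(\lambda)+o(1),\qquad e(\lambda)=\tfrac12\tau(\lambda)^2+\tau(\lambda)-\tau_*.$$
A direct computation gives $\alpha^{-2}\mathbb E_\pi(U-V)=e(\lambda_*)+o(1)$, so $\mathrm J(\mu_{\lambda_*},\pi)=o(\alpha^2)$.

Divide $[0,\lambda_*]$ into $M$ equal intervals. Apply Proposition 1 to each of them and to $[\lambda_*,1]$. With $\Delta$ denoting increments over the $M$ intervals,
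$$\sqrt\beta\,T(\mu_0,\pi)/\alpha\le\sum\sqrt{\Delta\lambda\,\Delta e}+o(1).$$
Now $e'(\lambda)=(1-\lambda)^{-3}$. As $M\to\infty$, the sum therefore tends, uniformly in $\lambda_*$, to
$$\int_0^{\lambda_*}(1-\lambda)^{-3/2}d\lambda=2\big((1-\lambda_*)^{-1/2}-1\big)=Q(\lambda_*)S/\alpha.\qquad∎$$

## C Proofs of Theorems 2 and 5

We first convert a sharp bound on $\mathrm I$ into a number of steps.

**Lemma 11.** *Let $w$ be integrable on $(0,1)$, with $w(\lambda)\ge c/\sqrt{\lambda(1-\lambda)}$ for some $c>0$, and with $\log w$ a Lipschitz function of $\log\tau(\lambda)$. Consider a sequence of classes $\mathcal C$ and numbers $A\to\infty$ with the following properties.*

*(a) Every pair in $\mathcal C$ has $\sqrt{\mathrm I}\le Aw$ and $\mathrm J(\mu_0,\pi)\le CA^2$, for a constant $C$.*

*(b) Given $\eta\in(0,1/2)$ and $t_0>0$, eventually each $\lambda_*\in[\eta,1-\eta]$ admits a pair in $\mathcal C$ with $\sqrt{\mathrm I}\ge(1-\eta)Aw(\lambda_*)$ on $[\lambda_*,\lambda_*+2t_0/A]$.*

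*Then $T_{\rm fix}(\mathcal C)=(1+o(1))A\beta^{-1/2}\int_0^1w$.*

*Proof. Upper bound.* Let $\varepsilon=A^{-3/2}$. Divide each of $[0,\varepsilon]$ and $[1-\varepsilon,1]$ into $\lceil2C\varepsilon A^2/\beta\rceil=O(\sqrt A)$ equal steps. By (2), each has divergence at most $\beta/2$.

Fix $\eta>0$. Divide $[\varepsilon,1-\varepsilon]$ into $\lceil(1+\eta)A\beta^{-1/2}\int_0^1w\rceil$ steps with equal integrals of $w$. On this interval $w\,d\lambda\ge c\sqrt{\varepsilon/2}\;d\log\tau$, so each step changes $\log\tau$ by $O(A^{-1/4})$. For a step $[a,a+h]$ this gives $h=O(A^{-1/4})\,a(1-a)$. Hence $w=(1+o(1))w(a)$ on $[a,a+2h]$, uniformly over the steps. For large $A$,
$$h^2\sup_{[a,a+2h]}\mathrm I\le(1+o(1))\Big(A\int_a^{a+h}w\Big)^2\le\beta.\tag{12}$$
The schedule is admissible by (2). Now let $\eta\to0$.

*Lower bound.* Fix $\eta\in(0,1/2)$, and take $t_0>\sqrt\beta/((1-\eta)\inf w)$. Consider a schedule admissible for all of $\mathcal C$. Let $[a,b]$ be the intersection of one of its steps with $[\eta,1-\eta]$, and put $h=\min\{b-a,t_0/A\}$. For the pair given by (b) at $\lambda_*=a$, monotonicity of (2) gives
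$$\beta\ge h^2\inf_{[a,a+2h]}\mathrm I\ge\big((1-\eta)Aw(a)h\big)^2.\tag{13}$$
This forces $h<t_0/A$, so $h=b-a$. By uniform continuity of $\log w$ on $[\eta,1-\eta]$,
$$\int_a^bw\le(1+o(1))\frac{\sqrt\beta}{(1-\eta)A}.$$
Sum over the steps and let $\eta\to0$. ∎

**Proof of Theorem 2.** Take $A=\sqrt{2\kappa D}$ and $w=P^{-1/2}$. Condition (a) follows from (6). For (b), use the pair (8), with $\alpha$ chosen so that $S=(1-\eta/2)Aw(\lambda_*)$. Then $\alpha^2$ is of order $D$, so Proposition 4 applies. Part 2 places the pair in $\mathcal C(\kappa,D)$, and part 1 gives the required bound on $\mathrm I$. This proves (4).

For the second assertion, the upper bounds come from Proposition 9 and from the uniform schedule with $\lceil D/\beta\rceil$ steps. By (4), there is $R_0=R_0(\beta)\ge1$ such that $T_{\rm fix}\ge\sqrt{\kappa D/\beta}$ whenever $D\ge R_0\kappa$. If $R_0\le D<R_0\kappa$, the subclass $\mathcal C(D/R_0,D)$ gives $T_{\rm fix}\ge D/\sqrt{\beta R_0}$. If $D<R_0$, then $T_{\rm fix}\ge1\ge D/R_0$. ∎

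**Proof of Theorem 5.** Take $A=n\sqrt\beta$ and $w=\min\{1/Q,\sqrt{2\rho/P}\}$. Proposition 1 gives $L\le A$, so (a) follows from (6) and (7). For (b), use (8) with $\kappa=1$ and $S=(1-\eta/2)Aw(\lambda_*)$. Parts 2 and 3 of Proposition 4 place this pair in $\mathcal G(n,\rho)$ for large $n$, and part 1 gives the bound on $\mathrm I$. Lemma 11 yields the limit.

Proposition 1 shows that $\mathcal G(n,1)=\mathcal C(1,\beta n^2)$, so $G(1)=\sqrt2\,\varpi$.

Finally, $Q\sqrt{2\rho/P}$ is of order $\sqrt{\rho\lambda(1-\lambda)}$. For a large constant $C$, it follows that $w=1/Q$ on $[C/\rho,1-C/\rho]$. The two remaining intervals contribute $O(1)$, since $w\le\sqrt{2\rho/P}$. The function $1/Q$ differs from $1/\lambda+1/(2(1-\lambda))$ by an integrable function. Hence $G(\rho)=\frac32\log\rho+O(1)$. ∎

## D Proofs for Section 3.3

### D.1 Proof of Proposition 6

The interval $\Lambda=[(1+\epsilon)^{-1},(1+\epsilon/2)^{-1}]\subset[1/2,1)$ has length at least $\epsilon/6$. For $\lambda_*\in\Lambda$ and $r=\sqrt{D/8}\ge1$, let
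$$V(x)=-\frac{1-\lambda_*}{\lambda_*}\,\frac{x^2}2+\frac{\mathrm{dist}(x,[0,r])^2}{\lambda_*}.$$
Then $V+\epsilon x^2/2$ is convex and $e^{-V}$ has Gaussian tails. Up to a constant, $s=(x^2/2-\mathrm{dist}(x,[0,r])^2)/\lambda_*$.

We have $xV'(x)\ge x^2-2r|x|\ge x^2/2-2r^2$, while $\mathbb E_\pi[xV'(x)]=1$. Thus $\mathbb E_\pi x^2\le6r^2$, and $\mathrm J(\mu_0,\pi)\le2(3r^2+1)\le D$.

At $\lambda_*$ the density is proportional to $e^{-\mathrm{dist}(x,[0,r])^2}$. Fix $t\ge0$. As $r\to\infty$, the law of $y=x/r$ under $\mu_{\lambda_*+t/r^2}$ converges, with its second moment, to the law $\nu_t\propto e^{ty^2/(2\lambda_*)}$ on $[0,1]$. This follows from dominated convergence and is uniform in $\lambda_*$. Therefore
$$\mathrm J(\mu_{\lambda_*},\mu_{\lambda_*+t/r^2})\to\frac t{2\lambda_*}\Big(\mathbb E_{\nu_t}y^2-\frac13\Big).$$
Since $\mathbb E_{\nu_t}y^2\to1$ as $t\to\infty$, some $t=t(\beta)$ makes this limit at least $2\beta$ for all $\lambda_*\in[1/2,1]$.

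For large $r$, every step of a schedule admissible for the class therefore meets $\Lambda$ in length less than $t/r^2$. This gives $T_{\rm fix}\ge\epsilon D/(48t)$. ∎

### D.2 Proof of Proposition 7

Necessity follows from (3) and Proposition 3.

Conversely, the two monotonicity conditions make $k$ continuous, and either positive everywhere or identically zero. In the latter case take $\pi=\mu_0$. The truncations $\min\{k,C\tau^2,C\}$ satisfy both conditions and increase to $k$. Convergence of monotone functions to a continuous limit can be checked on the rationals. By a diagonal argument, we may thus assume that $k$ and $k/\tau^2$ are bounded.

Let $y_\lambda=\sqrt{2k(\lambda)}$. The curve $(y_\lambda,-y_\lambda/\tau(\lambda))$ is bounded and nondecreasing in both coordinates. It lies in the completed graph of a bounded nondecreasing function that is negative far to the left and positive far to the right. A primitive $v$ of this function is convex, Lipschitz and coercive, and $-y_\lambda/\tau(\lambda)\in\partial v(y_\lambda)$. Thus $y_\lambda$ is the unique minimizer of $H_\lambda(y)=(1-\lambda)y^2/2+\lambda v(y)$.

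Take $U=x^2/2$ and $V_N(x)=Nv(x/\sqrt N)$. This pair has finite $\mathrm J$. Under $\mu_\lambda$, the variable $x/\sqrt N$ has density proportional to $e^{-NH_\lambda}$. Applying Laplace's method to
$$K_N(\lambda)=\lambda\,\mathbb E_{\mu_\lambda}(U-V_N)-\log\mathbb E_{\mu_0}e^{\lambda(U-V_N)}$$
gives $K_N(\lambda)/N\to\lambda(y_\lambda^2/2-v(y_\lambda))+H_\lambda(y_\lambda)=k(\lambda)$. ∎

### D.3 Proof of Proposition 8

Assume $\pi\neq\mu_0$. Regard $K$ as a function of $t=\tau(u)$, and write $\tau=\tau(\lambda)$, $K_1=\mathrm{KL}(\pi|\mu_0)$ and $K(\tau)=p^2K_1$ with $p\in(0,1]$. By Proposition 3, $K(t)\le K_1\min\{p^2t^2/\tau^2,1\}$ for $t\ge\tau$. Hence (3) gives
$$\mathrm{KL}(\mu_\lambda|\pi)=\int_\tau^\infty\frac{dK(t)}t=\int_\tau^\infty\frac{K(t)-K(\tau)}{t^2}\,dt\le\frac{2p(1-p)}\tau K_1\le\frac{K_1}{2\tau}.$$

For sharpness, take $\mu_0=\mathcal N(0,1)$ and $V(x)=\alpha|x-2\tau\alpha|$, and let $\alpha\to\infty$. Then $K_1=(2+o(1))\tau^2\alpha^2$. Under $\mu_\lambda$, the density of $x-\tau\alpha$ converges to that of $\mathcal N(0,1/(1-\lambda))$ and is dominated by a multiple of it. The entropy of $\mu_\lambda$ is therefore bounded, and
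$$\mathrm{KL}(\mu_\lambda|\pi)=\mathbb E_{\mu_\lambda}V+O(\log\alpha)=(1+o(1))\tau\alpha^2.\qquad∎$$

## E Proofs for Section 4

**Proof of Proposition 9.** The first and last steps have width at most $\delta^2$, and hence divergence at most $\delta^2D$.

On any other step, write $\lambda=\sin^2\theta$ with $\theta\in[n\delta,(n+1)\delta]$ and $1\le n\le T-2$. By concavity, $\sin2\theta$ varies there by a factor of at most $2$. Kantorovich's inequality then bounds the product of the averages of $\sin2\theta$ and $1/\sin2\theta$ by $9/8$. By (2), (6) and $P\ge\lambda(1-\lambda)$, the divergence of the step is at most
$$2\kappa D\int\sin2\theta\,d\theta\int\frac{4\,d\theta}{\sin2\theta}\le9\kappa D\delta^2\le\frac{25\kappa D}{T^2}\le\beta.\qquad∎$$

**Proof of Proposition 10.** For $b=a+h$,
$$2\,\mathrm{KL}(\mu_a|\mu_b)=\int_a^b2(b-u)\,\mathrm I(u)\,du,$$
$$\log(1+\chi^2(\mu_b|\mu_a))=\psi(a+2h)-2\psi(b)+\psi(a)=\int_a^{a+2h}(h-|u-b|)\,\psi''(u)\,du.$$
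The second divergence is infinite if $\psi(a+2h)=\infty$. Both weights are nonnegative, are bounded by $2h$, and have integral $h^2$. Both increase pointwise when $[a,b]$ is enlarged.

Inequalities (12) and (13) therefore apply to both criteria. The end steps in Lemma 11 have divergence at most $2h\,\mathrm J(\mu_0,\pi)\le\beta$. For the second criterion this uses $a+2h\le1$, which holds for every step but the last, and the last step is measured by $\mathrm J$. The proof of (4) is otherwise unchanged.

For $\mathcal N(0,1)$ and $\mathcal N(\sqrt D,1)$, all three criteria equal $h^2D$. Hence $T_{\rm ad}\ge\sqrt{D/\beta}$, which gives the bound on the ratio. ∎
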